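\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\Bayes}{\mathrm{Bayes}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pseq}{\pi_{\mathrm{seq}}}
\newcommand{\pK}{\pi_{\mathsf{K}}}

\title{Every Efficient Code Overfits: The Unavoidable Cost of\\ MDL and Bayes in Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Description Length (MDL) and Bayesian classifiers overfit in the agnostic setting \citep{GL}, and \citet{ZS} determined the worst-case limiting error of MDL. These results concern one particular model of the labels, and the failure is usually blamed on its misspecification. We show that no improvement of the model removes it. Call a code or prior over \emph{arbitrary} conditional label distributions efficient if, on $m$ examples, it is at most $o(m)$ bits longer than the standard two-part code. Against a reference predictor of error $L^*$, every efficient prior has worst-case uniform limiting error at least $2L^*$. We construct an efficient prior that attains this value, with a finite-sample guarantee. Every efficient two-part code has error at least $2L^*(1-L^*)$. If the code allows a separate noise rate for each predicted class, multiplying its penalty by any $\lambda>1$ still leaves error $L^*(2-2L^*)^{1/\lambda}>L^*$. The lower bounds cover convex, nonparametric and universal models.
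\end{abstract}

\section{Introduction}
We study learning a binary classifier by compressing the training labels. A two-part code assigns a length $|p|$ to each of countably many conditional distributions $p(y|x)$. Given a sample $S$ of size $m$, it selects
\begin{equation}\label{eq:mdl}
\MDL_\lambda(S)=\arg\min_p\;\lambda|p|+\sum_{i=1}^m-\log p(y_i|x_i)
\end{equation}
and predicts the label that the selected $p$ finds more likely. The choice $\lambda=1$ is MDL proper. Its Bayesian counterpart places a prior on $p$ and predicts the label that is more likely under the posterior.

The standard instance starts from a prior $\pi$ over predictors $h$ and lets $p$ be ``$h$ followed by label noise''. The objective then becomes $-\lambda\log\pi(h)+mH(L_S(h))$, where $L_S$ is the training error and $H$ the binary entropy. We call this the \emph{plain code}. \citet{GL} showed that MDL and Bayes with the plain code need not approach the error $L^*$ of a fixed reference predictor $h^*$. \citet{ZS} found the exact worst-case limiting error $\ell_\lambda(L^*)$ of MDL with this code. It exceeds $L^*$ for every finite $\lambda$, and $\ell_1(L^*)=1-2^{-H(L^*)}$. Consistency returns with $\lambda\approx\sqrt m$, as in Structural Risk Minimization (SRM), but that choice gives up on compressing the labels well.

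It is tempting to blame the code. Label noise that is independent of the input is a crude model, and MDL and Bayes have good guarantees when the model is correct \citep{BC,Zhang} or convex \citep{Li,KV}. Failures under misspecification have accordingly been traced to non-convexity \citep{GvO}. Both principles advise us to enlarge a deficient model. We could add input-dependent noise, mixtures of predictors, or every computable conditional distribution.

Does some enlargement remove the overfitting? If not, how much of it is due to the plain code, and how much to compression itself? Would a better code together with a constant $\lambda$ be enough? We address these questions for all codes and priors that are \emph{efficient}, meaning at most $o(m)$ bits longer than the plain code:
\begin{itemize}
\item The smallest worst-case limiting error of a Bayes classifier with an efficient prior is exactly $2L^*$ (Corollary~\ref{cor}). For $L^*>1/4$, every such classifier can be worse than random guessing.
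\item Every efficient two-part code has worst-case limiting error at least $2L^*(1-L^*)$ (Theorem~\ref{thm:lb}). A randomized code attains this when inputs do not repeat (Theorem~\ref{thm:ub}).
\item Once a code allows one noise rate per predicted class, no finite $\lambda$ makes it consistent, whatever else it contains (Theorem~\ref{thm:path}).
\item The failure is not caused by thresholding at $1/2$. Every efficient prior can be led to give probability $0.99$ to the label $1$ on a constant fraction of inputs, although $\Pr(Y=1|X)\le1/3$ everywhere (Theorem~\ref{thm:conf}).
\end{itemize}
Limiting error is meant in the uniform sense of agnostic PAC learning: the reference predictor is fixed, and we take the worst source at each sample size. Section~\ref{sec:contrast} explains why this order of limits is needed.

The lower bounds of \citet{GL} and \citet{ZS}, and their extension to PAC-Bayes rules by \citet{ZOS}, fix the label model and then choose a hard source. Their sources contain many predictors that are better than chance. An enlarged model can cheaply combine these by a vote, so a bound for all models needs a different construction.

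\section{Formal Setup}
We observe $S\sim D^m$ for a source $D$ over $\mathcal X\times\{0,1\}$. A predictor $h:\mathcal X\to\{0,1\}$ has population error $L(h)$ and training error $L_S(h)$. A discrete prior $\pi$ over predictors satisfies $\sum_h\pi(h)\le1$, and $|h|_\pi=-\log\pi(h)$.

A \emph{model} is a measurable map $p:\mathcal X\to[0,1]$. We write $p(1|x)=p(x)$, $p(0|x)=1-p(x)$ and $p(S)=\prod_ip(y_i|x_i)$. Its error $L(p)$ is that of the predictor which thresholds $p$ at $1/2$, with ties broken arbitrarily. For $\phi=(\phi_0,\phi_1)\in[0,1]^2$, the model $\phi\circ h$ is $x\mapsto\phi_{h(x)}$. Label noise of rate $\eta$ corresponds to $\phi=(\eta,1-\eta)$.

A \emph{code} is a countable set of models with lengths satisfying $\sum_p2^{-|p|}\le1$. It may depend on $m$, and it learns by \eqref{eq:mdl}. A \emph{prior} $\Pi$ is a probability measure on models, the same for all $m$, with $(p,x)\mapsto p(x)$ jointly measurable. It has marginal likelihood $M(S)=\int p(S)\,d\Pi$ and posterior predictive model
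\[
\Bayes_\Pi(S)=\bar p_S,\qquad \bar p_S(x)=\frac1{M(S)}\int p(x)\,p(S)\,d\Pi(p).
\]
We set $\bar p_S\equiv1/2$ if $M(S)=0$. The total length of a sample is
\[
C_\lambda(S)=\min_p\big(\lambda|p|-\log p(S)\big)\ \text{ for a code},\qquad
C_\lambda(S)=-\lambda\log\int p(S)^{1/\lambda}\,d\Pi\ \text{ for a prior}.
\]
We compare it with the plain code, and with its variant that uses two noise rates:
\begin{align*}
J_\lambda(S)&=\min_{h:\,L_S(h)\le1/2}\ \lambda|h|_\pi+mH(L_S(h)),\\
J^+_\lambda(S)&=\min_{h,\phi}\ \lambda|h|_\pi-\log\,(\phi\circ h)(S)\ \le\ J_\lambda(S).
\end{align*}
A code or prior is \textbf{$\lambda$-efficient} for $\pi$ if $C_\lambda(S)\le J_\lambda(S)+o(m)$ uniformly over samples of size $m$. It is \textbf{strongly $\lambda$-efficient} if this holds with $J^+_\lambda$. We omit $\lambda$ when $\lambda=1$.

Enlarging a model preserves efficiency. Any code that adds models to the plain code, at the cost of a flag bit, is efficient. So is any mixture that gives positive weight to the prior $\Pi_0$ of \citet{GL}, which draws $h\sim\pi$ and a uniform noise rate.

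Our lower bounds hold for each of the following two choices of $\pi$.
\begin{itemize}
\item $\pseq$ is the prior used by \citet{ZS}. Here $\mathcal X=\{0,1\}^\infty$, $h_i(x)=x[i]$ and $\pseq(h_i)=1/(i\log^2i+10)$, so that $\pseq(h_0)=0.1$.
\item $\pK(h)=2^{-\mathsf K(h)}$ is the Kolmogorov prior on total computable predictors over $\mathcal X=\{0,1\}^*$, where $\mathsf K$ is prefix program length. Here $h_0$ denotes the constant $0$.
\end{itemize}
The universal code $|p|=\mathsf K(p)$ over total computable rational-valued models is strongly $\lambda$-efficient for $\pK$, for every $\lambda$. So is the corresponding prior.

\paragraph{Notation.} We use $\log$ for base $2$ and $\ln$ for base $e$. The divergence between $\Ber(a)$ and $\Ber(b)$, in bits, is $\KL(a\|b)$. For a number $u\in[0,1]$ we put $u(1)=u$ and $u(0)=1-u$. The first $k$ examples of $S$ are denoted $S_k$.

\section{Main Results}
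We begin with what a better model can achieve.

\begin{theorem}[Agnostic Upper Bound]\label{thm:ub}
Let $\pi$ be any prior over predictors.

(1) There is a prior $\Pi^*$ with $C_1(S)\le J_1^+(S)+O(\sqrt m)$ such that, for all $D$, $h^*$ and $m\ge2$,
\[
\E\big[L(\Bayes_{\Pi^*}(S))\big]\le2L(h^*)+O\Big(\frac{|h^*|_\pi+\log m}{m^{1/4}}\Big).
\]

(2) If $\mathcal X$ is countable, then for each $m\ge2$ there is a random code, always satisfying $C_1(S)\le J_1(S)+O(m^{2/3})$, such that for all $D$ and $h^*$,
\[
\E\big[L(\MDL_1(S))\big]\le2L(h^*)(1-L(h^*))+O\Big(\frac{|h^*|_\pi+\log m}{m^{1/4}}\Big)+m^2\Pr(X=X').
\]
Here $X,X'$ are independent inputs from $D$, and the expectation includes the code. All implied constants are absolute.
\end{theorem}

Our main result is that no efficient code or prior does better.

\begin{theorem}[Agnostic Lower Bound]\label{thm:lb}
Let $\pi\in\{\pseq,\pK\}$ and $L^*\in(0,1/2)$.

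(1) Let $\Pi$ be any efficient prior and $L'<2L^*$. For all $m$ outside a set of density zero, there is a source with $L(h_0)=L^*$ and $\E[L(\Bayes_\Pi(S))]\ge L'$.

(2) Take any $\lambda$-efficient code with $0<\lambda\le1$, and any $L'<2L^*(1-L^*)$. For all large $m$, there is a source with $L(h_0)=L^*$ and $\E[L(\MDL_\lambda(S))]\ge L'$.
\end{theorem}

For $\pK$, the inputs of these sources are only $(1+o(1))\log m$ bits long. Together, the two theorems determine the best guarantee available to an efficient Bayesian.

\begin{corollary}\label{cor}
For every $L^*\in(0,1/2)$,
\[
\sup_\pi\ \inf_{\Pi\text{ efficient for }\pi}\ \limsup_{m\to\infty}\ \sup_{\substack{D,\,h^*:\ L(h^*)=L^*\\ \pi(h^*)\ge0.1}}\ \E_{S\sim D^m}\big[L(\Bayes_\Pi(S))\big]=2L^*.
\]
\end{corollary}

Theorem~\ref{thm:lb}(2) also holds for random codes, and for $\pseq$ its sources satisfy $m^2\Pr(X=X')\to0$. So $2L^*(1-L^*)$ is exact in the setting of Theorem~\ref{thm:ub}(2).

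We next follow the regularization path beyond $\lambda=1$.

\begin{theorem}\label{thm:path}
Let $\pi\in\{\pseq,\pK\}$, $L^*\in(0,1/2)$ and $1<\lambda<\infty$. Take any strongly $\lambda$-efficient code and any
\[
L'<\tau_\lambda(L^*):=L^*\,(2-2L^*)^{1/\lambda}.
\]
For all large $m$, there is a source with $L(h_0)=L^*$ and $\E[L(\MDL_\lambda(S))]\ge L'$. If $\lambda<2$, there is an $L'>L^*$, depending only on $\lambda$ and $L^*$, for which this holds for every $\lambda$-efficient code.
\end{theorem}

Theorems~\ref{thm:lb}(2) and \ref{thm:path} remain true if the code is replaced by a prior with the same efficiency, and $\MDL_\lambda(S)$ by a draw from the tempered posterior $\propto p(S)^{1/\lambda}d\Pi$.

Finally, the Bayesian forecast itself can be far from the truth.

\begin{theorem}\label{thm:conf}
Let $\Pi$ be efficient for $\pi\in\{\pseq,\pK\}$, and let $q^*\in(0,1)$ and $\eps>0$. For all $m$ outside a set of density zero, there is a source with $\Pr(Y=1|X)\le1/3$ almost surely and
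\[
\Pr_{S,X}\big(|\bar p_S(X)-q^*|\le\eps\big)\ge\frac{1-q^*}{20}-\eps .
\]
\end{theorem}

On these sources $h_0$ is Bayes optimal, with a margin. Moving the threshold to another point of $(0,1)$, or randomizing around it, therefore still leaves a constant excess error.

\paragraph{Relationship with \citet{ZS}.} Their function $\ell_\lambda$ is the worst case over $\pi$ and $D$ for a fixed way of coding the labels. We insert a minimization over that way of coding, after $\pi$ is known and before $D$ is chosen. The resulting value measures the overfitting that comes from compression itself. The value $2L^*(1-L^*)$ also appears in \citet{MS}, as the error of the shortest interpolating program under random label noise. Thus, on its worst source, every efficient code does at least as badly as that interpolator.

\section{The Unavoidable Tempering Functions}
The table compares the bounds for the plain code with the parts that cannot be removed.
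\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Two-part MDL}&\multicolumn{2}{c}{Bayes}\\
$L^*$&plain: $\ell_1(L^*)$&unavoidable: $2L^*(1-L^*)$&plain: $H(L^*)$&unavoidable: $2L^*$\\
\midrule
0.01&0.054&0.020&0.081&0.020\\
0.10&0.278&0.180&0.469&0.200\\
0.30&0.457&0.420&0.881&0.600\\
0.45&0.497&0.495&0.993&0.900\\
\bottomrule
\end{tabular}
\end{center}
At low noise, better modeling helps a great deal. The ratio $\ell_1(L^*)/L^*$ diverges as $L^*\to0$, while the unavoidable ratio tends to $2$. At high noise it helps little. The Bayes error $2L^*$ crosses $1/2$ at $L^*=1/4$ and tends to $1$ as $L^*\to1/2$. In that range every efficient Bayes classifier has a worse guarantee than plain MDL, for which $\ell_1(L^*)<1/2$.

The function $\tau_\lambda$ starts at $2L^*(1-L^*)$ when $\lambda=1$ and decreases to $L^*$. Its excess is at least $L^*\ln(2-2L^*)/\lambda$. This has the same order in $\lambda$ as the upper bound of \citet{ZS} for the plain code.

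\paragraph{Comparison with \citet{GL}.} The column $H(L^*)$ is their upper bound for the Bayes classifier with prior $\Pi_0$, and it holds on average over sample sizes. Theorem~\ref{thm:ub} replaces it by the smaller value $2L^*$, at every sample size, by changing the prior. It uses no learning rate. Theorem~\ref{thm:lb} shows that no other efficient prior improves on it.

\section{Generalization Guarantee and Proof of Upper Bounds}
The prior $\Pi^*$ is a reweighted Dirichlet process mixture of predictors, in the stick-breaking form of \citet{Seth}. Assign any missing mass of $\pi$ to an arbitrary predictor. A random \emph{component} $f$ is one of
\[
\text{the constant }1/2,\qquad h,\qquad1-h,\qquad\phi\circ h,
\]
each with probability $1/4$, where $h\sim\pi$ and $\phi$ is uniform on $[0,1]^2$. Draw independent components $f_j$ and independent uniform $s_j\in[0,1]$, and set
\[
p=\sum_{j\ge1}\Big(s_j\prod_{i<j}(1-s_i)\Big)f_j .
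\]
Let $w>0$ be the total weight of the components of the first kind, so that $p(y|x)\ge w/2$. Let $Q$ be the law of $(p,w)$, and define $d\Pi^*\propto2^{-1/w}dQ$.

We use one property of $Q$. Given its first component $f$ and first weight $s$, the model is $sf+(1-s)p'$, where $p'$ is a fresh draw from $Q$. The upper bounds rest on the following lemma. It is an out-of-sample version of the optimality condition for maximum likelihood over mixtures \citep{Lindsay,Li}.

\begin{lemma}\label{lem:kkt}
The prior $\Pi^*$ satisfies $C_1(S)\le J_1^+(S)+O(\sqrt m)$. For all $D$, $h$, $m\ge2$ and $f\in\{h,1-h\}$,
\[
\E_{S\sim D^m,\,(X,Y)\sim D}\bigg[\frac{f(Y|X)}{\bar p_S(Y|X)}\bigg]\le1+\eps_m,\qquad\eps_m=O\Big(\frac{|h|_\pi+\log m}{m^{1/4}}\Big).
\]
\end{lemma}

\begin{proof}
Fix any sample of size $m$. We assume $m\ge16$. For smaller $m$ the claims follow by adjusting constants, because a constant first component with $s\ge1/2$ gives $M(S)\ge4^{-m}/32$.

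\emph{Efficiency.} Put $A=\int p(S)\,dQ$ and $\tilde M=\int p(S)2^{-1/w}dQ$, so that $M(S)\ge\tilde M$. Restrict to a constant first component with $s\in[m^{-1/2},2m^{-1/2}]$. Then $(1-s)^m\ge2^{-4\sqrt m}$ and $1/w\le\sqrt m$, so
\begin{equation}\label{eq:floor}
\tilde M\ge\frac{2^{-5\sqrt m}}{4\sqrt m}\,A\ge2^{-6\sqrt m}A.
\end{equation}
Restricting instead to a first component $\phi\circ h$ gives
\[
A\ge\frac{\pi(h)}4\int_0^1s^m\,ds\int(\phi\circ h)(S)\,d\phi\ge\frac{\pi(h)}{4(m+1)^3}\max_\phi\,(\phi\circ h)(S).
\]
This proves the first claim.

\emph{The posterior cannot gain by moving toward $f$.} Write $\langle\cdot\rangle$ for the posterior mean. Let $v_i=f(y_i|x_i)/p(y_i|x_i)\le2/w$, and let $\bar v$ be the average of the $v_i$. Put $K=8\sqrt m$ and $s_0=m^{-3/4}/64$. By \eqref{eq:floor},
\begin{equation}\label{eq:tail}
\big\langle\bar v\,\one\{1/w>K\}\big\rangle\le2K2^{-K}2^{6\sqrt m}=O(1/m).
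\end{equation}
In the integral $\tilde M$, restrict to first component $f$ and $s\in[s_0,2s_0]$. Dividing by $\tilde M$ gives
\[
1\ge\frac{\pi(h)}4\bigg\langle\int_{s_0}^{2s_0}2^{-s/((1-s)w)}\prod_i\big(1+s(v_i-1)\big)\,ds\bigg\rangle.
\]
Suppose $1/w\le K$. The first factor in the integral is then at least $1/2$. Use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(v_i-1)^2\le2Kv_i+1$. The product is at least $\exp\big(ms[(1-4Ks_0)\bar v-1-2s_0]\big)$.

Let $\Delta$ be the positive part of the bracket when $1/w\le K$, and zero otherwise. We obtain $\langle e^{ms_0\Delta}\rangle\le1+8/(\pi(h)s_0)$. By Jensen's inequality, $\langle\Delta\rangle=O((|h|_\pi+\log m)/m^{1/4})$. Since $4Ks_0=m^{-1/4}/2$, this and \eqref{eq:tail} give $\langle\bar v\rangle\le1+\eps_m$.

\emph{Leave one out.} Let $S^{-i}$ be $S$ without its $i$th example. Then
\[
\langle v_i\rangle=f(y_i|x_i)\frac{M(S^{-i})}{M(S)}=\frac{f(y_i|x_i)}{\bar p_{S^{-i}}(y_i|x_i)} .
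\]
Apply the bound on $\langle\bar v\rangle$ to an i.i.d.\ sample of size $m+1$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}, part (1)]
Write $L^*=L(h^*)$ and $\bar p=\bar p_S(Y|X)$. A mistake implies $\bar p\le1/2$, and so $1/\bar p-1\ge1$. By Lemma~\ref{lem:kkt} with $f=h^*$,
\[
\Pr\big(\text{mistake},\ h^*(X)=Y\big)\le\E\big[\one\{h^*(X)=Y\}(1/\bar p-1)\big]\le L^*+\eps_m .
\]
The event $h^*(X)\ne Y$ adds at most $L^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}, part (2)]
Let $a=(L^*)^2+(1-L^*)^2$, $\eta=(L^*)^2/a$ and $f=(1-\eta)h^*+\eta(1-h^*)$. By linearity $\E[f(Y|X)/\bar p]\le1+\eps_m$, and $\E\sqrt{f(Y|X)}=\sqrt a$. Cauchy--Schwarz gives $\E\bar p\ge a/(1+\eps_m)$, so
\begin{equation}\label{eq:gibbs}
\E[1-\bar p]\le2L^*(1-L^*)+\eps_m .
\end{equation}
We turn this into a code by random coding. Draw $p_1,p_2,\dots$ independently from $\Pi^*$, and draw predictors $g_i$ by sampling $g_i(x)\sim\Ber(p_i(x))$ independently for every $x$. Give the noiseless model $g_i$ length $\log i+2\log\log(i+1)+3$. Also include each $h$ with each noise rate in $\{0,1/m,\dots,1\}$, at length $|h|_\pi+\log(m+1)+m^{2/3}+1$. Kraft's inequality holds, and the second group ensures $C_1\le J_1+O(m^{2/3})$.

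Except with probability $m^2\Pr(X=X')$, the training and test inputs are all distinct. In that case each $g_i$ interpolates $S$ with probability $M(S)\ge2^{-O(m)}$. The first interpolator $g_I$ has $I\le m/M(S)$ with probability at least $1-1/m$, and then its length is at most $J_1^+(S)+O(\sqrt m)$. Every model in the second group has total length at least $J_1^+(S)+m^{2/3}$. So $g_I$ is selected once $m$ exceeds an absolute constant. Given $S$, the model $p_I$ is a posterior draw, so $g_I(X)\sim\Ber(\bar p_S(X))$. Now apply \eqref{eq:gibbs}.
\end{proof}

\section{Lower Bound Constructions and Proofs}
Like \citet{GL}, we use exponentially many informative features, so that one of them fits the sample unusually well. The new step is to hide them, at density $2^{-\gamma m}$, among features that are pure noise. We will show that \emph{any} code must pay about $\gamma m$ bits for each informative feature it uses. We then set the price $\gamma$ so that one feature is worth buying and a second is not. However rich the code is, it must behave like a model built on a single overfitted feature.

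\subsection{The hard sources}
Fix $\lambda$ and put $t=1/\lambda$. A \emph{design} consists of a finite set $\mathcal Z$ of types, a price $\gamma>0$, and a pair $\phi\in[0,1]^2$. Each type has a probability $P(z)>0$, a label $y_z$ and a bias $q_z\in[0,1]$.

An \emph{$r$-rule} $\nu$ assigns a distribution on $[0,1]$ to each $g\in\{0,1\}^r$. It describes a forecast made from $r$ informative features. Given a type $z$, draw $g\sim\Ber(q_z)^{r}$ and $U\sim\nu(g)$, and define
\[
F_z(\nu)=\E\big[U(y_z)^t\,\big|\,z\big],\qquad\Lambda(\nu)=-\sum_zP(z)\log F_z(\nu).
\]
We identify $\phi$ with the $1$-rule $U=\phi_g$ and write $\Lambda^*=\Lambda(\phi)$. The design is \emph{rigid} if
\begin{equation}\label{eq:rigid}
r\gamma+\Lambda(\nu)>\gamma+\Lambda^*\qquad\text{for every }r\ge0\text{ and every $r$-rule }\nu\ne\phi .
\end{equation}
For a rigid design, put
\[
\tilde q_z=\frac{q_z\,\phi_1(y_z)^t}{F_z(\phi)},\qquad\kappa=\gamma+\sum_zP(z)\KL(\tilde q_z\|q_z).
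\]

The source is made of $B$ independent blocks, whose only purpose is to shorten the inputs. Take $B=1$ for $\pseq$ and $B=\lfloor m/\sqrt{\log\log m}\rfloor$ for $\pK$. Let
\[
n=m/B,\qquad\rho=2^{-\gamma n},\qquad N=\big\lceil2^{\kappa n+n^{3/4}}\big\rceil .
\]
Draw independent hidden signs $\sigma_{b,j}$ for $b\le B$ and $j\le N$. Each is $+1$ with probability $\rho/2$, is $-1$ with probability $\rho/2$, and is $0$ otherwise. An example from $D_\sigma$ is generated as follows.
\begin{enumerate}
\item Draw a uniform block $b$ and an independent type $z\sim P$.
\item Draw $\xi\in\{\pm1\}^N$ with independent coordinates of mean $\E\xi_j=(2q_z-1)\sigma_{b,j}$.
\item Output $X=(b,\xi)$ and $Y=y_z$.
\end{enumerate}
If $\sigma_{b,j}\ne0$, the feature $\one\{\xi_j=\sigma_{b,j}\}$ has law $\Ber(q_z)$. All other coordinates are uniform.

A \emph{selector} is a predictor $(b,\xi)\mapsto\one\{\xi_{j_b}=e_b\}$, given by a coordinate $j_b$ and a sign $e_b$ for each block. For $\pseq$, write the input as $x[2j-1]=\one\{\xi_j=1\}$ and $x[2j]=\one\{\xi_j=-1\}$ for $1\le j\le N$, with all other bits zero. The selectors are then $h_1,\dots,h_{2N}$. For $\pK$, write $(b,\xi)$ in binary. This takes $(1+o(1))\log m$ bits, and a selector has a program of length $B\lceil\log2N\rceil+O(\log m)$. In both cases,
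\begin{equation}\label{eq:sel}
|h|_\pi\le\kappa m+o(m)\ \text{ for every selector }h,\qquad L(h_0)=\sum_zP(z)\,y_z .
\end{equation}

Fix a test function $\psi:\mathcal Z\times[0,1]\to[0,1]$, continuous in its second argument, and fix $\eps>0$. For a rule let $\Psi(\nu)=\E\psi(z,U)$ with $z\sim P$. Call a model $p$ \emph{atypical} if
\[
\big|\E_{D_\sigma}\psi(z,p(X))-\Psi(\phi)\big|>\eps .
\]
This concerns the behavior of $p$ on \emph{test} points, and depends only on $p$ and $\sigma$. The next two lemmas are proved in Appendix~\ref{app}. Probabilities in them are over $\sigma$ and $S\sim D_\sigma^m$.

\begin{lemma}[Every short description is typical]\label{lem:main}
For a rigid design and any $\psi$ and $\eps$, there are $c>0$ and $\alpha_0<1$ with the following property. Fix $\alpha\in[\alpha_0,1]$ and $\delta>0$. For every measure $\Pi$ on models of total mass at most one, with probability $1-o(1)$ uniformly in $\Pi$,
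\[
\int p(S_{\lceil\alpha m\rceil})^t\;2^{cm\one\{p\text{ atypical}\}}\,d\Pi(p)\le2^{-m(\gamma+\alpha\Lambda^*-\delta)} .
\]
\end{lemma}

\begin{lemma}[A single selector is already optimal]\label{lem:ach}
For a rigid design and any $\delta>0$, with probability $1-o(1)$ we have $J^+_\lambda(S)\le\lambda m(\gamma+\Lambda^*+\delta)$. The same holds for $J_\lambda$ if $\phi=(\eta,1-\eta)$ and $\sum_zP(z)|\tilde q_z-y_z|<1/2$.
\end{lemma}

When $\phi=(0,1)$ we have $\tilde q_z=y_z$, so the last condition holds.

\subsection{Lower Bounds for Two-Part Codes (proofs of Theorems~\ref{thm:lb}(2) and \ref{thm:path})}
Consider a rigid design with $\phi_0<1/2<\phi_1$. Choose a continuous $\psi$ with $\psi(z,u)\le\one\{u(y_z)<1/2\}$ and with equality at $u=\phi_0,\phi_1$. Every typical model has error at least $\Psi(\phi)-\eps$, where
\[
\Psi(\phi)=\sum_zP(z)\,|q_z-y_z| .
\]
Apply Lemma~\ref{lem:main} with $\alpha=1$, $\delta=c/8$ and $\Pi(p)=2^{-|p|}$. With probability $1-o(1)$, every atypical model has
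\[
2^{-|p|}p(S)^t\le2^{-m(\gamma+\Lambda^*+7c/8)} .
\]
Suppose $C_\lambda$ exceeds the relevant benchmark of Lemma~\ref{lem:ach} by at most $\lambda cm/2$, as it does for large $m$ by efficiency. With probability $1-o(1)$, the selected model then has
\[
2^{-|p|}p(S)^t=2^{-tC_\lambda(S)}\ge2^{-m(\gamma+\Lambda^*+5c/8)} ,
\]
so it is typical. For a prior, the same two bounds show that atypical models have tempered posterior mass at most $2^{-cm/4}$.

Averaging over $\sigma$, some $D_\sigma$ gives expected error at least $\Psi(\phi)-\eps-o(1)$. Uniformity in $\Pi$ extends this to random codes. When $B=1$ we may also require that at least $N/2$ signs vanish, an event of probability $1-o(1)$, and then $\Pr(X=X')\le2^{-N/2}$.

It remains to find rigid designs with large $\Psi(\phi)$. We use two types, identified with their labels $y\in\{0,1\}$, with $P(1)=L^*$. Write $W_y$ for the distribution $\Ber(q_y)$.

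\paragraph{The case $\lambda\le1$.} For small $\beta>0$, let $W_y(y)=(1+\beta)P(y)$ and $\phi=(0,1)$. Then $q_1-q_0=\beta$, so $W_0^r$ and $W_1^r$ are within total variation distance $r\beta$. Since $u^t\le u$, every $r$-rule has $F_0+F_1\le1+r\beta$. By Jensen's inequality,
\[
\Lambda(\nu)\ge H(L^*)-\log(F_0+F_1)\ge H(L^*)-\log(1+r\beta).
\]
For $r=1$, the rule $\phi$ attains equality. No other $1$-rule does, because equality requires $\E[U|g=1]-\E[U|g=0]=1$. Choose
\[
\log\frac{1+2\beta}{1+\beta}<\gamma<\log(1+\beta).
\]
The convex function $r\gamma-\log(1+r\beta)$ then has its unique integer minimum at $r=1$, so the design is rigid. Finally,
\[
\Psi(\phi)=1-(1+\beta)\big((L^*)^2+(1-L^*)^2\big)\longrightarrow2L^*(1-L^*)\qquad\text{as }\beta\to0 .
\]

\paragraph{The case $\lambda>1$.} Let $s=1-t$ and take $0<\phi_0<L^*<1/2<\phi_1<1$. Let $\mu$ be the distribution on $\{0,1\}$ with $\mu(1)=(L^*-\phi_0)/(\phi_1-\phi_0)$, so that $\sum_g\mu(g)\phi_g(y)=P(y)$. Set
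\[
W_y(g)=\frac{\mu(g)\phi_g(y)^s}{Z_y},\qquad Z_y=\sum_g\mu(g)\phi_g(y)^s,\qquad\Gamma=\sum_yP(y)\log\frac{P(y)^s}{Z_y}.
\]
Strict concavity gives $Z_y<P(y)^s$, so $\Gamma>0$. The next step is a form of the subadditivity of Augustin--Csisz\'ar information \citep{Csiszar}. Write $\E_\mu$ for the expectation when $g\sim\mu^r$. By H\"older's inequality,
\[
F_y(\nu)=Z_y^{-r}\,\E_\mu\Big[\Big(\prod_i\phi_{g_i}(y)\Big)^sU(y)^t\Big]\le\Big(\frac{P(y)^s}{Z_y}\Big)^r\big(\E_\mu U(y)\big)^t .
\]
Since $\E_\mu U(0)+\E_\mu U(1)=1$, it follows that $\Lambda(\nu)\ge tH(L^*)-r\Gamma$. Equality holds exactly when
\[
U(y)=P(y)^{1-r}\prod_i\phi_{g_i}(y)\qquad\text{almost surely, for both }y .
\]
For $r=1$ this says $\nu=\phi$. For $r\ge2$ it is impossible, since at $g=(1,\dots,1)$ it gives $U(0)+U(1)=\sum_yP(y)(\phi_1(y)/P(y))^r>1$.

The $r$-rules form a weakly compact set, so the minimum $\Lambda_r$ of $\Lambda$ over them is attained. Hence $(\Lambda^*-\Lambda_r)/(r-1)<\Gamma$ for each $r\ge2$. As $\Lambda_r\ge0$, the supremum of these ratios is also below $\Gamma$. Any positive $\gamma$ strictly between that supremum and $\Gamma$ makes the design rigid. Its error is
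\begin{equation}\label{eq:err}
\Psi(\phi)=L^*+\mu(1)\Big[(1-\phi_1)^s\,\frac{1-L^*}{Z_0}-\phi_1^s\,\frac{L^*}{Z_1}\Big].
\end{equation}
We have $Z_0\le(1-L^*)^s$ and $L^*\le\phi_1^tZ_1$, so the bracket is at least $(1-\phi_1)^s(1-L^*)^t-\phi_1$. Let $\phi_0\downarrow0$ and $\phi_1\downarrow1/2$. Then $\mu(1)\to2L^*$, and the resulting lower bound on \eqref{eq:err} tends to $L^*(2-2L^*)^t=\tau_\lambda(L^*)$.

For the last claim of Theorem~\ref{thm:path}, take $\phi=(\eta,1-\eta)$ with $0<\eta<L^*$. Then $\sum_yP(y)|\tilde q_y-y|=\eta$, so Lemma~\ref{lem:ach} applies to $J_\lambda$. As $\eta\uparrow L^*$, the bracket in \eqref{eq:err} tends to $(L^*)^s(1-L^*)^t-(L^*)^t(1-L^*)^s$. This is positive when $t>s$, that is, when $\lambda<2$. \qed

\subsection{Lower Bounds for Bayes (proofs of Theorems~\ref{thm:lb}(1) and \ref{thm:conf})}
Now $\lambda=1$ and $\phi=(0,1)$. Lemma~\ref{lem:main} controls individual models in the posterior. We also need their average to concentrate.

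\begin{lemma}\label{lem:pred}
Let the design be rigid, let $\Pi$ be efficient, and let $\zeta>0$. For all $k$ outside a set of density zero, some source $D_\sigma$ of the design satisfies $\E(\bar p_S(X)-q_z)^2\le\zeta$. Here $S\sim D_\sigma^k$, and $(z,X)$ is a fresh draw.
\end{lemma}

\begin{proof}
Let $a_z=F_z(\phi)=q_z(y_z)$ and $a=\min_za_z>0$. Fix $\eps'>0$. Apply Lemma~\ref{lem:main} with $\psi(z,u)=a\,u(y_z)/a_z$ and $\eps=a\eps'$, noting that $\Psi(\phi)=a$. Choose $\alpha\in[\alpha_0,1)$ with $(1-\alpha)\Lambda^*\le c/2$. Build the source for sample size $m$, and put $k_0=\lceil\alpha m\rceil$. For any $\delta\in(0,c/8)$, Lemmas~\ref{lem:main} and \ref{lem:ach} and efficiency give, with probability $1-o(1)$,
\begin{gather}
M(S_m)\ge2^{-m(\gamma+\Lambda^*+\delta)},\qquad M(S_{k_0})\le2^{-m(\gamma+\alpha\Lambda^*-\delta)},\label{eq:ends}\\
\int_{\text{atypical}}p(S_{k_0})\,d\Pi\le2^{-m(\gamma+\alpha\Lambda^*+c-\delta)}.\notag
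\end{gather}
Likelihoods decrease as examples are added. On this event, atypical models therefore have posterior mass at most $2^{-cm/4}$ at every time $k\in[k_0,m]$.

For $k_0\le k<m$, define
\[
R_k=\frac{\bar p_{S_k}(y_{k+1}|x_{k+1})}{a_{z_{k+1}}}\in[0,1/a].
\]
Given $\sigma$ and $S_k$, the mean of $R_k$ is the posterior mean of $\E_{D_\sigma}\psi(z,p(X))/a$. Thus $\E R_k\le1+\eps'+o(1)$, uniformly in $k$.

On the other hand, the numerators of the $R_k$ multiply to $M(S_m)/M(S_{k_0})$, and $-\log a_z$ has mean $\Lambda^*$. By \eqref{eq:ends} and the law of large numbers, $\sum_k\log R_k\ge-3\delta m$ with probability $1-o(1)$. Now use
\[
(\sqrt R-1)^2\le R-1-\ln R .
\]
Since the $R_k$ are bounded and $\delta$ is arbitrary, the average over $k$ of $\E(\sqrt{R_k}-1)^2$ is at most $\eps'+o(1)$. Moreover,
\[
|\bar p_{S_k}(x_{k+1})-q_{z_{k+1}}|=a_{z_{k+1}}|R_k-1|\le2\,|\sqrt{R_k}-1| .
\]
For large $m$, the conclusion can therefore fail for at most a $5\eps'/\zeta$ fraction of the $k$ in $[\lceil\alpha m\rceil,m)$. Any initial segment of the integers is covered by disjoint such windows, up to a bounded remainder. So the exceptional set has upper density at most $5\eps'/\zeta$, and $\eps'$ was arbitrary.
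\end{proof}

To verify rigidity, let $L^*=\sum_zP(z)y_z$. Every $0$-rule has $\Lambda\ge H(L^*)$. For any rule, Jensen's inequality gives
\[
\Lambda^*-\Lambda(\nu)\le\log T(\nu),\qquad T(\nu)=\sum_zP(z)\frac{F_z(\nu)}{a_z}.
\]
On $1$-rules, $T$ is affine in $\E[U|g=0]$ and $\E[U|g=1]$, and $T(\phi)=1$. It is strictly increasing in the second mean and strictly decreasing in the first if
\begin{equation}\label{eq:slopes}
\sum_{z:\,y_z=0}P(z)\frac{q_z}{1-q_z}<L^*\qquad\text{and}\qquad\sum_{z:\,y_z=1}P(z)\frac{1-q_z}{q_z}<1-L^* .
\end{equation}
Thus \eqref{eq:slopes} implies \eqref{eq:rigid} for $r=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}, part (1)]
As in \citet{GL}, we use easy examples together with hard ones on which slightly more than half of the features are wrong. For small $\beta\le0.1$, let $A=(1-5\beta)L^*$ and $\gamma=16\beta$, and take three types:
\[
(P(z),y_z,q_z)=(1-L^*-A,\ 0,\ 0),\qquad(A,\ 0,\ \tfrac12+\beta),\qquad(L^*,\ 1,\ \tfrac12-\beta).
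\]
Condition \eqref{eq:slopes} reads $A\frac{1+2\beta}{1-2\beta}<L^*$ and $L^*\frac{1+2\beta}{1-2\beta}<1-L^*$. Both hold for small $\beta$. As $\beta\to0$ we have $\gamma+\Lambda^*\to2L^*<H(L^*)$, which handles $r=0$. For $r\ge2$, the features of the two hard types are within total variation distance $2\beta r$, so their values of $F_z$ sum to at most $1+2\beta r$. Hence
\[
T(\nu)\le1-L^*-A+\frac{L^*(1+2\beta r)}{1/2-\beta}\le1+2.5\beta(r+2)\le1+10\beta(r-1).
\]
So $\log T(\nu)\le15\beta(r-1)<\gamma(r-1)$, and the design is rigid.

On both hard types, the Bayes classifier errs whenever $|\bar p_S(X)-q_z|<\beta$. By Lemma~\ref{lem:pred} and Markov's inequality, its expected error is at least $(2-5\beta)L^*-\zeta/\beta^2$. Take $\beta$ small, and then $\zeta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Let $\omega=(1-q^*)/20$ and $\gamma=0.1$, and take four types:
\[
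(P(z),y_z,q_z)=(\tfrac12-\omega,\ 0,\ 0),\quad(\tfrac13,\ 0,\ \tfrac14),\quad(\tfrac16,\ 1,\ \tfrac14),\quad(\omega,\ 0,\ q^*).
\]
The two middle types have the same input distribution, so $\Pr(Y=1|X)\le1/3$. Condition \eqref{eq:slopes} reads $1/9+q^*/20<1/6$ and $1/2<5/6$. Also
\[
\gamma+\Lambda^*=0.1+\tfrac13+\tfrac13\log\tfrac43-\omega\log(1-q^*)<0.6 .
\]
For $r=0$ we have $\Lambda\ge H(1/6)>0.6$. For $r\ge2$, the values of $F_z$ on the middle types sum to one, so $r\gamma+\Lambda\ge0.2+\frac12H(1/3)>0.6$. The design is rigid. Apply Lemma~\ref{lem:pred} with $\zeta=\eps^3$ and consider the last type.
\end{proof}

\section{Contrast with Well-Specified and Convex Models}\label{sec:contrast}
Our lower bounds apply to $\Pi^*$, which is built from mixtures. They also apply to the universal prior, which contains the true conditional distribution of each hard source with rational parameters. This does not contradict the classical guarantees. Those are informative when the prior gives mass $2^{-o(m)}$ to a neighborhood of the best model in the class. Here the best model combines many hidden features, and Lemma~\ref{lem:main} shows that no code can afford it. The part of the class that is affordable at sample size $m$ remains misspecified.

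For the same reason, the hard source has to change with $m$. Mix $\Pi_0$ with a prior that charges every rational-valued model depending on finitely many input bits. The result is efficient, and on each fixed source it is consistent on average over sample sizes \citep{Barron}. The two orders of limits, which \citet{ZS} proved equal for the plain code, thus differ for rich codes. A richer model can recover on any one source, but there is no sample size by which it is sure to have recovered. This is not a no-free-lunch effect. The reference $h_0$ is fixed, and SRM has error $L^*+\tilde O(1/\sqrt m)$ on all of our sources.

The hidden signs are visible in the unlabeled inputs, which a conditional likelihood does not model. In this respect our construction resembles the example of \citet{RR} in semiparametric estimation. Here, however, the method that succeeds needs no knowledge of the input distribution.

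\section{Summary and Discussion}
Compressing the labels as well as the plain code is incompatible with agnostic learning, for both two-part MDL and Bayes, whatever the label model. For the Bayes classifier the price is exactly a factor of two. The proof for two-part codes tolerates an overhead of $cm$ bits, for a small $c>0$ that depends on $L^*$ and $L'$. So a code that is uniformly consistent, such as the plain code with its lengths inflated by $\sqrt m$, must waste a linear number of bits on some samples.

Three gaps remain. Our matching upper bound for two-part codes needs randomization and non-repeating inputs. For $\lambda>1$ we have no matching upper bound, and for $\lambda\ge2$ our lower bound needs strong efficiency. Finally, we do not know whether a large constant-factor overhead on $|h|_\pi$, combined with a well-chosen model, permits agnostic learning. Our arguments use the product form of the conditional likelihood, so they do not cover generative models or non-exchangeable sequential codes.

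\begin{thebibliography}{99}
\bibitem[Barron(1998)]{Barron} A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1998.
\bibitem[Barron and Cover(1991)]{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inf. Theory}, 37, 1991.
\bibitem[Csisz\'ar(1995)]{Csiszar} I.~Csisz\'ar. Generalized cutoff rates and R\'enyi's information measures. \emph{IEEE Trans. Inf. Theory}, 41, 1995.
\bibitem[Feldman et~al.(2017)]{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64, 2017.
\bibitem[Finner(1992)]{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem[Gr\"unwald and Langford(2007)]{GL} P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning}, 66:119--149, 2007.
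\bibitem[Gr\"unwald and van Ommen(2017)]{GvO} P.~Gr\"unwald and T.~van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12, 2017.
\bibitem[Kleijn and van der Vaart(2006)]{KV} B.~Kleijn and A.~van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Li(1999)]{Li} J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.
\bibitem[Lindsay(1983)]{Lindsay} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11, 1983.
\bibitem[Manoj and Srebro(2023)]{MS} N.~S. Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
\bibitem[Robins and Ritov(1997)]{RR} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
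\bibitem[Sethuraman(1994)]{Seth} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4, 1994.
\bibitem[Unruh(2007)]{Unruh} D.~Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.
\bibitem[Zhang(2006)]{Zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Zhu and Srebro(2025)]{ZS} X.~Zhu and N.~Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
\bibitem[Zhu et~al.(2026)]{ZOS} X.~Zhu, M.~I. Ohannessian, and N.~Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas on the Hard Sources}\label{app}

\subsection{An arbitrary function sees few hidden features}
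The following lemma is what lets us treat arbitrary models. It is similar in spirit to statistical query bounds for planted problems \citep{FGRVX} and to presampling \citep{Unruh}.

We identify $f:\{\pm1\}^N\to[0,1]$ with its multilinear expansion $\sum_T\hat f(T)\prod_{j\in T}\xi_j$. For $v\in[-1,1]^N$, the value $f(v)$ is the mean of $f$ under independent coordinates with means $v_j$. Let $\sigma\in\{-1,0,1\}^N$ be the signs of one block, and let $\sigma^G$ be $\sigma$ with its entries outside $G$ set to zero.

\begin{lemma}\label{lem:junta}
For every $\theta\in(0,1)$ and integer $d\ge1$, there is $C=C(\theta,d)$ such that the following holds for all $N$ and $\rho$. For every $f:\{\pm1\}^N\to[0,1]$, there is a set $G_f$ of at most $d\rho^{-\theta}$ coordinates such that, for every fixed $G\supseteq G_f$ and $\beta\in[-1,1]$,
\[
\Pr_\sigma\big(|f(\beta\sigma)-f(\beta\sigma^G)|>\theta\big)\le C\rho^d .
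\]
\end{lemma}

\begin{proof}
Let $G_f$ consist of the $j$ with $\sum_{T\ni j,\,|T|\le d}\hat f(T)^2\ge\rho^\theta$. Since $\sum_T\hat f(T)^2\le1$, it has at most $d\rho^{-\theta}$ elements. With $c_T=\hat f(T)\beta^{|T|}$ and $\sigma_T=\prod_{j\in T}\sigma_j$, the difference to be bounded is $\sum_{T\not\subseteq G}c_T\sigma_T$.

The $\sigma_T$ are orthogonal, with $\E\sigma_T^2=\rho^{|T|}$. The terms with $|T|>d$ therefore have a sum with second moment at most $\rho^d$. It exceeds $\theta/2$ in absolute value with probability at most $4\rho^d/\theta^2$.

Let $R$ be the sum of the remaining terms. Each of their sets contains a coordinate outside $G_f$, so $|c_T|\le\rho^{\theta/2}$. Fix an even $k\ge2d/\theta$ and expand $\E R^k$ over tuples $(T_1,\dots,T_k)$. A tuple contributes zero unless each element of its union lies in at least two of the sets. Otherwise it contributes at most $\rho^v\prod_i|c_{T_i}|$, where $v$ is the size of the union.

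Each tuple is the image of a pattern $(A_1,\dots,A_k)$ of subsets of $[v]$ under an injection $\iota:[v]\to[N]$. The number of patterns depends only on $k$ and $d$. Fix a pattern, and choose $I\subseteq[k]$ with $|I|\le2v$ such that the sets $A_i$, $i\in I$, cover every element at least twice. The generalized H\"older inequality \citep{Finner} gives
\[
\sum_\iota\prod_{i\in I}|c_{\iota(A_i)}|\le\prod_{i\in I}\Big(d!\sum_Tc_T^2\Big)^{1/2}\le(d!)^{k/2}.
\]
To see this directly, sum over one variable $\iota(j)$ at a time. If it appears in $a\ge2$ factors, apply H\"older's inequality with exponent $a$, and then $\|\cdot\|_a\le\|\cdot\|_2$.

Bound each factor with $i\notin I$ by $\rho^{\theta/2}$. The pattern contributes at most
\[
(d!)^{k/2}\rho^{\,v+(\theta/2)\max(k-2v,0)}\le(d!)^{k/2}\rho^{\theta k/2}\le(d!)^{k/2}\rho^d .
\]
Markov's inequality for $R^k$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
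\emph{Step 1: a gap for rules.} Call a rule \emph{off} if $|\Psi(\nu)-\Psi(\phi)|\ge\eps/4$. For each $r$, the $r$-rules are weakly compact and $F_z,\Psi$ are continuous. Since $\Lambda\ge0$, only finitely many $r$ can come close to equality in \eqref{eq:rigid}. Hence there is $c'>0$ such that
\[
r\gamma+\Lambda(\nu)\ge\gamma+\Lambda^*+2c'\qquad\text{whenever $r\ne1$ or $\nu$ is off.}
\]
Choose $\alpha_0\in[3/4,1)$ with $(1-\alpha_0)\gamma\le c'/2$, and set $c=c'\eps/2$. Fix $\alpha\in[\alpha_0,1]$ and put $V=\gamma+\alpha\Lambda^*$. The identity
\[
r\gamma+\alpha\Lambda(\nu)-V=\alpha\big(r\gamma+\Lambda(\nu)-\gamma-\Lambda^*\big)+(1-\alpha)(r-1)\gamma
\]
shows that $r\gamma+\alpha\Lambda(\nu)\ge V+c'\one\{\nu\text{ off}\}$ for every rule.

Choose an integer $d$ with $d\gamma/2\ge V+c'$. For small $\theta>0$, let
\[
\Lambda^\theta(\nu)=-\sum_z(\alpha P(z)-\theta)\log\min\big(1,F_z(\nu)+\theta\big).
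\]
These continuous functions increase to $\alpha\Lambda$ as $\theta\downarrow0$, so their minima over compact sets converge. We can therefore fix $\theta<\min(1/2,\eps/4,\alpha\min_zP(z))$ such that
\begin{equation}\label{eq:gap}
(1-\theta)r\gamma+\Lambda^\theta(\nu)\ge V-\delta/3+c'\one\{\nu\text{ off}\}\qquad\text{for all $r$-rules with }r\le d .
\end{equation}

\emph{Step 2: one block.} Condition on the blocks and types of the first $\lceil\alpha m\rceil$ examples, which are independent of $\sigma$. Let $n_{b,z}$ count the examples in block $b$ of type $z$. Call $b$ \emph{regular} if $n_{b,z}\ge(\alpha P(z)-\theta)n$ for all $z$. Since $n\to\infty$, each block is regular with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(B)$ blocks are irregular. Assume this from now on.

Fix a model $p$, and define
\begin{gather*}
F_{b,z}=\E\big[p(y_z|X)^t\,\big|\,\sigma,b,z\big],\qquad\Psi_b=\E\big[\psi(z,p(X))\,\big|\,\sigma,b\big],\\
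Y_b=2^{c'n\one\{|\Psi_b-\Psi(\phi)|\ge\eps/2\}}\prod_zF_{b,z}^{\,n_{b,z}}\le2^{c'n}.
\end{gather*}
These depend only on the signs of block $b$. Apply Lemma~\ref{lem:junta} to the $2|\mathcal Z|$ functions $\xi\mapsto p(y_z|b,\xi)^t$ and $\xi\mapsto\psi(z,p(b,\xi))$, with $\beta=2q_z-1$. Let $G$ be the union of their sets $G_f$, and let $r$ be the number of nonzero signs in $G$. Below, $O(\cdot)$ hides constants that do not depend on $p$, $b$ or $m$. For $j\le d$,
\begin{equation}\label{eq:price}
\Pr(r\ge j)\le(|G|\rho)^j=O\big(2^{-(1-\theta)j\gamma n}\big).
\end{equation}

Replace the signs of the block by $\sigma^G$. Given the type $z$, the $r$ remaining informative features form a vector $g\sim\Ber(q_z)^r$, and all other coordinates are independent and uniform. The conditional law of $p(b,\xi)$ given $g$ does not depend on $z$, so it is an $r$-rule $\nu$. Except with probability $O(\rho^{d/2})$, we have
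\[
r\le d,\qquad|\Psi_b-\Psi(\nu)|\le\theta,\qquad|F_{b,z}-F_z(\nu)|\le\theta\ \text{ for all }z .
\]
On this event, a regular block satisfies $Y_b\le2^{c'n\one\{\nu\text{ off}\}-n\Lambda^\theta(\nu)}$. Summing over $r\le d$ with \eqref{eq:gap} and \eqref{eq:price} gives
\begin{equation}\label{eq:block}
\E Y_b\le O\big(2^{-n(V-\delta/3)}\big)+O\big(\rho^{d/2}2^{c'n}\big)=O\big(2^{-n(V-\delta/3)}\big).
\end{equation}

\emph{Step 3: all blocks.} The average of the $\Psi_b$ is $\E_{D_\sigma}\psi(z,p(X))$. If $p$ is atypical, at least $\eps B/2$ blocks therefore have $|\Psi_b-\Psi(\phi)|\ge\eps/2$. Given $\sigma$, the examples are independent, so the mean of $p(S_{\lceil\alpha m\rceil})^t$ is $\prod_{b,z}F_{b,z}^{\,n_{b,z}}$. Different blocks have independent signs. Hence
\[
\E\Big[p(S_{\lceil\alpha m\rceil})^t\,2^{cm\one\{p\text{ atypical}\}}\Big]\le\prod_b\E Y_b\le2^{-m(V-\delta/3)+o(m)} .
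\]
The last step uses \eqref{eq:block}, the fact that $B=o(m)$, and the bound $Y_b\le2^{c'n}$ on the $o(B)$ irregular blocks. It is uniform in $p$. Integrate over $\Pi$ and apply Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:ach}}
Let $n_{b,z}$ now count examples in the whole sample. By Chebyshev's inequality, with probability $1-o(1)$ a given block has $|n_{b,z}-nP(z)|\le n^{2/3}$ for all $z$. Condition on the blocks and types, and consider such a block.

Say that coordinate $j$ \emph{matches} if $\sigma_{b,j}\ne0$ and, for every $z$, we have $\xi_j=\sigma_{b,j}$ on exactly $\lfloor\tilde q_zn_{b,z}\rfloor$ of the examples of type $z$ in the block. Recall that
\[
\Pr\big(\mathrm{Bin}(k,q)=i\big)\ge\frac{2^{-k\KL(i/k\|q)}}{k+1},
\]
and note that $\tilde q_z=q_z$ when $q_z\in\{0,1\}$. Coordinates thus match independently, each with probability at least $2^{-\kappa n-O(n^{2/3})}$. As $N\ge2^{\kappa n+n^{3/4}}$, some coordinate matches with probability $1-o(1)$.

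With probability $1-o(1)$, all but $o(B)$ blocks have the stated counts and a matching coordinate, and these blocks contain all but $o(m)$ examples. Let $h$ be a selector that uses a matching coordinate and its sign in each of them. The empirical law of $(h(x_i),y_i)$ converges to the law of $(g,y_z)$, where $z\sim P$ and $g\sim\Ber(\tilde q_z)$. Let $E=\E[-\log\phi_g(y_z)]$ under this law. The definition of $\tilde q_z$ gives
\[
\KL(\tilde q_z\|q_z)=t\,\E[\log\phi_g(y_z)\,|\,z]-\log F_z(\phi),\qquad\text{and so}\qquad\kappa+tE=\gamma+\Lambda^* .
\]

The minimum of $-\frac1m\log(\phi'\circ h)(S)$ over $\phi'$ is the empirical conditional entropy of $y$ given $h(x)$. It converges to the conditional entropy of $y_z$ given $g$, which is at most $E$. With \eqref{eq:sel},
\[
J_\lambda^+(S)\le\lambda m\,(\kappa+tE+o(1))=\lambda m\,(\gamma+\Lambda^*+o(1)).
\]
Finally, suppose $\phi=(\eta,1-\eta)$. The training error of $h$ converges to $e=\sum_zP(z)|\tilde q_z-y_z|$, and $H(e)\le-e\log\eta-(1-e)\log(1-\eta)=E$. If $e<1/2$, then $h$ is admissible in $J_\lambda$ for large $m$, and the same bound follows. \qed

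\end{document}
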